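\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{assum}{Assumption}
\setlist[enumerate]{label=(\roman*),itemsep=1pt}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\R}{\mathbb{R}}\newcommand{\C}{\mathbb{C}}\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}\newcommand{\T}{\mathbb{T}}
\newcommand{\cI}{\mathcal{I}}\newcommand{\cU}{\mathcal{U}}\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}\newcommand{\cV}{\mathcal{V}}\newcommand{\cD}{\mathcal{D}}
\newcommand{\om}{\boldsymbol{\omega}}\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\ze}{\boldsymbol{\zeta}}
\newcommand{\vb}{\boldsymbol{b}}\newcommand{\ve}{\boldsymbol{e}}\newcommand{\vh}{\boldsymbol{h}}
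\newcommand{\vm}{\boldsymbol{m}}\newcommand{\vn}{\boldsymbol{n}}
\newcommand{\vx}{\boldsymbol{x}}\newcommand{\vz}{\boldsymbol{z}}

\title{Deciding Infinite-Horizon Attitude Safety in Polynomial Time:\\ Free Rigid Bodies of Known Inertia and\\ Uncertain Gyrostats off Their Separatrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we show that the safety of a freely rotating rigid body of known inertia can be decided exactly, over an infinite horizon, in polynomial time. The initial and unsafe sets are arbitrary semialgebraic subsets of $\SO\times\R^3$, given by densely encoded integer polynomials. The algorithm extends to gyrostats, which include bodies under affine reaction-wheel feedback with a symmetric gain, and to uncertain parameters. The extension needs one hypothesis: the initial states that lie on separatrices have finitely many saddle ratios. This holds, in particular, when the initial set avoids the separatrices. The proof uses transcendence theory to reduce questions about a continuum of transcendental trajectories to real algebraic geometry. We also prove two limits. Reachability at one prescribed time is NP-hard for a single axisymmetric body, and infinite-horizon safety is undecidable for six free bodies with a joint initial set.
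\end{abstract}

\section{Introduction}

A spacecraft must keep its instruments away from the Sun, its antennas toward a ground station, and its rates within limits. Such requirements are polynomial inequalities in the attitude and the angular velocity. When the vehicle coasts, tumbles, or runs on a fixed wheel law, they have to hold indefinitely. This leads to a basic question: does any trajectory from a given initial set ever enter a given unsafe set?

The usual response is to enclose the reachable set, by set propagation~\cite{althoff} or by enlarging simulated trajectories~\cite{fan}. Xu, Jafarpour, Zhao, Shi and Chen~\cite{xu} carried the second approach to $\SO\times\R^3$, using contraction theory and left-invariant metrics. Their method accepts general state feedback. It gives a sufficient condition on a finite horizon, through balls whose radii scale like $e^{ct}$. Along a spin about the intermediate axis of a free body, $c$ is at least the instability exponent, whatever the metric. Exponential dependence on the horizon also appears in the sample complexity of sampling methods~\cite{liu}. Approximation is motivated in~\cite{xu} by the undecidability of nonlinear reachability~\cite{moore}. That result concerns specially built systems, and it leaves open the status of the rigid body itself.

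Exact procedures are known for few differential equations. Semialgebraic reachability is decidable for linear systems with restricted spectra~\cite{lpy} and for some nonlinear systems with elementary solutions~\cite{gan}. Point-to-point reachability for linear systems is decidable in polynomial time~\cite{cyh}. For a general linear system and a hyperplane target, Chonev, Ouaknine and Worrell~\cite{cow} obtain decidability on bounded horizons under Schanuel's conjecture, and they exhibit Diophantine obstacles on unbounded ones. Beyond elementary functions, Sert\"oz, Ouaknine and Worrell~\cite{sow}, building on~\cite{hw}, compute the linear relations among finitely many given integrals of algebraic functions. A safety problem involves a continuum of such integrals, on curves that vary with the initial state, and an unbounded number of revolutions.

In this paper, we give an exact polynomial-time algorithm for infinite-horizon safety of the free rigid body of known inertia, with no restriction on the semialgebraic initial and unsafe sets (Theorem~\ref{thm:main}). The algorithm also covers gyrostats and uncertain parameters, provided that the separatrix states of the initial set have finitely many saddle ratios (Assumption~\ref{as}). No conjecture is used. To our knowledge, even decidability was not known for the asymmetric body, whose solutions are not elementary. We then show that asking about one prescribed time is NP-hard (Theorem~\ref{thm:np}), and that the infinite-horizon problem for six bodies is undecidable (Theorem~\ref{thm:six}). The exponent in our running time is very large, so the result classifies the problem and is not yet a practical tool. Dissipative feedback, attitude-dependent feedback and disturbances are not covered.

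Most trajectories wind around two-dimensional tori. If the rotation number varies over a connected family of candidate collisions, one of them occurs. We show that the rotation number of elliptic motions can be constant on a semialgebraic family only for a reason that quantifier elimination detects. We also show that an elliptic motion through two algebraic states is an algebraic curve of polynomially bounded degree. Together these facts dispose of all elliptic motions without evaluating a transcendental function. Several ingredients are classical. The integration by elliptic functions is due to Jacobi and Volterra~\cite{jacobi,volterra}. The statement about two algebraic states is an instance of Lang's theorem on one-parameter subgroups~\cite{lang,wald}, for which we give a direct proof. Differentiating periods along a family is Manin's method~\cite{manin}. For the non-elliptic motions we combine cell decomposition with Baker's bound, as is done for linear systems in~\cite{cow}.

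Section~\ref{sec:pre} collects the tools and formulates the problem. Section~\ref{sec:geo} describes the trajectories, and Section~\ref{sec:alg} develops the algorithm. Section~\ref{sec:lim} contains the hardness results, and Section~\ref{sec:ex} works out an example.

\section{Preliminaries and Problem Formulation}\label{sec:pre}

Vectors are bold, $I$ is the identity matrix, and $\hat{\vx}\vz=\vx\times\vz$. The product $\vx\cdot\vz$ is bilinear, also on $\C^3$. The unit circle in $\C$ is $\T$. A point or matrix is \emph{algebraic} if its entries are algebraic numbers.

\subsection{Semialgebraic computation}

A \emph{semialgebraic set} is defined by a Boolean combination of polynomial inequalities with integer coefficients. Its \emph{size} is the bit length of this formula with the polynomials written densely, so degrees are bounded by the size. A \emph{cell} is a semialgebraic analytic submanifold diffeomorphic to some $\R^k$, $k\ge0$.

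\begin{fact}[\cite{collins,bpr}]\label{f:cad}
When the total number of variables is bounded, each of the following takes polynomial time: eliminating quantifiers, partitioning a semialgebraic set into cells, computing its connected components, and finding an algebraic point in it if it is nonempty.
\end{fact}

Algebraic coefficients are allowed, since a primitive element costs one more variable. We nest these operations only to a bounded depth. A set is \emph{fixed} if it does not depend on the input, so that its description is a constant of the algorithm.

\subsection{Transcendence and torsion}

\begin{fact}[Schneider--Lang, {\cite[Ch.~III]{lang}}]\label{f:sl}
Let $\K$ be a number field and $f_1,\dots,f_l$ meromorphic functions of finite order on $\C$. Suppose that $\K[f_1,\dots,f_l]$ is stable under $d/dt$ and has transcendence degree at least two over $\K$. Then there are only finitely many points at which all $f_j$ are finite and lie in $\K$.
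\end{fact}

\begin{fact}[Gelfond, Schneider, \cite{schneider}]\label{f:sch}
(i) If $z\ne0$ and $\rho$ is algebraic and irrational, then $e^z$ and $e^{\rho z}$ are not both algebraic.
(ii) Consider a rational differential without residues on a smooth curve of genus one, both defined over a number field. If its integral over some cycle not homologous to zero vanishes, then it is the differential of a rational function.
\end{fact}

Part (ii) restates the linear independence, over the algebraic numbers, of a nonzero period and its quasi-period.

\begin{fact}[Baker, \cite{baker}]\label{f:baker}
Let $\ell=\beta_0+\sum_{j=1}^3\beta_j\log\alpha_j$, with principal logarithms. Suppose that the $\beta_j$ and the nonzero $\alpha_j$ lie in a number field of degree $d$ and have logarithmic height at most $L\ge2$. Then $\ell=0$ or $|\ell|\ge\exp(-(dL)^{c_0})$, where $c_0$ is an effective absolute constant.
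\end{fact}

Thus the sign of a real number of this form can be found in polynomial time by numerical evaluation.

\begin{fact}[Petsche, {\cite[Thm.~1]{petsche}}]\label{f:tor}
An elliptic curve over a number field of degree $d$ has at most $134861\,d\sigma^2\log(104613\,d\sigma^2)$ torsion points over that field. Here $\sigma$ is the logarithm of the norm of the minimal discriminant divided by that of the conductor, and $\sigma=1$ if the reduction is everywhere good.
\end{fact}

\subsection{Problem formulation}

We study the attitude system
\begin{equation}\label{eq:sys}
\dot R=R\hat{\om},\qquad J\dot{\om}=-\hat{\om}(J\om+\vh)
\end{equation}
on $\SO\times\R^3$, where $J$ is symmetric and invertible and $\vh\in\R^3$ is constant. It is called a \emph{gyrostat}, and $\vh=\boldsymbol 0$ is the free rigid body. A body of inertia $J_0$ whose wheels hold momentum $\vh_w$ feels the torque $-\dot{\vh}_w-\om\times\vh_w$. Hence each feedback law $\vh_w=K\om+\vh$, with $K$ symmetric and $J_0+K$ invertible, gives~\eqref{eq:sys} with $J=J_0+K$. Laws of this kind are used for spin stabilization~\cite{bloch}.

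To allow uncertain parameters, we call $(J,\vh,R,\om)$ a \emph{state}. Its first two components are constant in time. Let $\mathcal R(\cI,t)$ be the set of states reached at time $t$ from a set $\cI$. Given semialgebraic sets of states $\cI$ and $\cU$, the \emph{safety problem} is to decide whether
\begin{equation}\label{eq:safe}
\mathcal R(\cI,t)\cap\cU=\emptyset\qquad\text{for all }t\ge0.
\end{equation}
Neither set has to be bounded, closed or full-dimensional.

The momentum $\vm=J\om+\vh$ satisfies $\dot{\vm}=\vm\times\om$, and $R\vm$ is constant. A state is \emph{steady} if $\vm\times\om=\boldsymbol0$. At a nonzero equilibrium, the linearization of the momentum equation is singular and has trace zero, so it has at most one positive eigenvalue.

\begin{defn}[Saddle ratio]
A non-steady state is a \emph{separatrix state} if $\vm(t)$ converges, as $t\to-\infty$, to an equilibrium with a positive eigenvalue $\lambda$. Its \emph{saddle ratio} is $\|\om_*\|/\lambda$, where $\om_*$ is the angular velocity at that equilibrium.
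\end{defn}

\begin{assum}\label{as}
The saddle ratios of the separatrix states in $\cI$ form a finite set.
\end{assum}

\section{Geometry of the Attitude Trajectories}\label{sec:geo}

In this section, we describe a trajectory by a point on an algebraic curve together with one phase, and we restate the safety problem in those terms.

\subsection{The momentum curve}

Take a non-steady initial state. Put $\vn=\vm(0)/\|\vm\|$, $A=J^{-1}$ and $\vb=-J^{-1}\vh/\|\vm\|$, and rescale time by $\|\vm\|$. The unit momentum $\vx(t)$ and the relative attitude $Y(t)=R(0)^\top R(t)$ then satisfy
\begin{equation}\label{eq:norm}
\dot{\vx}=X(\vx):=\vx\times\Om,\qquad \dot Y=Y\hat{\Om},\qquad \Om=A\vx+\vb,
\end{equation}
with $\vx(0)=\vn$, $Y(0)=I$ and $\vx(t)=Y(t)^\top\vn$. The function $H(\vx)=\vx\cdot A\vx+2\vb\cdot\vx$ keeps the value $\kappa=H(\vn)$. The \emph{momentum curve} $\Gamma\subset\mathbb P^3(\C)$ is the intersection of the quadrics
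\[
Q_1=\vx\cdot\vx-x_0^2=0,\qquad Q_2=\vx\cdot A\vx+2x_0\,\vb\cdot\vx-\kappa x_0^2=0 .
\]
We identify $\C^3$ with the chart $x_0=1$. Throughout, $X(\vn)\ne\boldsymbol0$.

\begin{lem}[Momentum curve]\label{l:curve}
The curve $\Gamma$ has finitely many singular points, and $\vx(t)$ is meromorphic on $\C$.
\begin{enumerate}
\item If $\Gamma$ is smooth, then $t\mapsto\vx(t)$ induces an isomorphism $\C/\Lambda\to\Gamma$ for a lattice $\Lambda$.
\item Otherwise the entries of $\vx(t)$ are rational functions of degree at most four of $s(t)$, where $s(t)$ is $e^{i\mu t}$, $e^{\mu t}$ or $t$, and $\mu>0$.
\end{enumerate}
\end{lem}

\begin{proof}
We have $X=\frac14\nabla Q_1\times\nabla Q_2$, so $\Gamma$ is a curve and $\vn$ is a smooth point of it. The component $\Gamma_0$ through $\vn$ is real. The sphere contains no real line. Hence $\Gamma_0$ has degree at least two, and the rest of $\Gamma$, which is real of degree at most two, is not a double line. Thus $\Gamma$ is reduced.

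By the adjunction formula, the fields $\pm\frac14\nabla Q_1\times\nabla Q_2$ of the four standard affine charts agree on $\Gamma$. So $X$ is holomorphic on the compact curve $\Gamma$, vanishes exactly at its singular points, and has a complete complex flow. The points of $\Gamma_0$ where $X\neq\boldsymbol0$ form a connected set partitioned into open orbits. They therefore form one orbit, isomorphic to $\C/\Lambda$, where $\Lambda$ is the discrete group of periods.

A complete intersection curve is connected. If $\Gamma$ is smooth, the orbit is all of $\Gamma$, which gives (i). Otherwise $\Gamma_0$ contains a singular point of $\Gamma$, the orbit is not compact, and $\Lambda$ has rank at most one. Being stable under conjugation, $\Lambda$ is $2\pi\Z/\mu$, $2\pi i\Z/\mu$ or $\{0\}$. The corresponding $s$ identifies the normalization of $\Gamma_0$ with $\mathbb P^1$, and $\deg\Gamma_0\le4$.
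\end{proof}

\subsection{The phase function}

Let $\ve=\ve_3$ and $\nu(\vx)=\ve\cdot\vx$. Call a point of $\Gamma$ \emph{special} if it is singular or is an isolated point of $\Gamma\cap\{x_0=0\}$. There are finitely many special points. They include all points of $\Gamma_0$ at infinity, since a non-isolated one lies on a second component. We call $\Gamma$ \emph{admissible} if $\pm\ve\notin\Gamma$ and $(\ve\cdot\vx)^2\ne x_0^2$ at every special point. For a given $\Gamma$, the unit vectors $\ve$ that violate these conditions are nowhere dense. Hence $\Gamma$ becomes admissible after a rotation of the body frame. Define
\[
\ze(\vx)=\ve-\nu\vx+i\,\vx\times\ve,\qquad W(\vn,G)=\ze(\vn)\cdot G\ve,\qquad w(t)=W(\vn,Y(t)).
\]

\begin{lem}[Phase function]\label{l:phase}
Let $\Gamma$ be admissible.
\begin{enumerate}
\item Let $G\in\SO$ and $\vn'=G^\top\vn\in\Gamma$. Then $|W(\vn,G)|^2=(1-\nu(\vn)^2)(1-\nu(\vn')^2)>0$, and $G$ is determined by $\vn$, $\vn'$ and $W(\vn,G)$.
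\item We have $w(0)=1-\nu(\vn)^2$ and $\dot w/w=r(\vx(t))$, where
\begin{equation}\label{eq:r}
r=-\frac{\nu\,\ve\cdot X}{1-\nu^2}+ig,\qquad g=\frac{\vx\cdot\Om-\nu\,\ve\cdot\Om}{1-\nu^2}.
\end{equation}
In particular, $\psi(t)=\int_0^tg(\vx(t'))\,dt'$ is an argument of $w(t)$ for real $t$.
\item The function $w$ is meromorphic on $\C$. Counted with multiplicity, its poles are those of $\vx(t)$, and its zeros are among those of $1-\nu(\vx(t))^2$.
\end{enumerate}
\end{lem}

\begin{proof}
For a real unit vector $\vx\ne\pm\ve$, the vectors $\operatorname{Re}\ze$, $\operatorname{Im}\ze$, $\vx$ are orthogonal, and the first two have squared length $1-\nu^2$. Since $\vn\cdot G\ve=\nu(\vn')$, this gives $|W|^2$. Moreover, $\ze(\vx)$ spans the eigenspace of $\hat{\vx}$ for the eigenvalue $-i$, and $\ve\cdot\ze=1-\nu^2$. Rotations preserve cross products, so
\begin{equation}\label{eq:frame}
G^\top\ze(\vn)=\frac{W(\vn,G)}{1-\nu(\vn')^2}\,\ze(\vn').
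\end{equation}
Together with $G^\top\vn=\vn'$, this determines $G$.

The vector $\vz=Y^\top\ze(\vn)$ satisfies $\dot{\vz}=\vz\times\Om$ and $w=\ve\cdot\vz$. By~\eqref{eq:frame}, $\dot w/w=\ve\cdot(\ze\times\Om)/(1-\nu^2)$, which expands to~\eqref{eq:r}.

Away from the poles of $\vx$, the solution $\vz$ of this linear equation continues holomorphically. There $r(\vx(t))$ is locally the logarithmic derivative of a holomorphic function. At a pole of $\vx$, admissibility says that $\nu$ has a pole of the same order. Then $g$ is bounded and $r=\dot\nu/\nu+O(1)$. So the meromorphic function $r(\vx(t))$ has only simple poles with integer residues, and $w$ is meromorphic with the stated poles. The claim about zeros follows from $w(t)\overline{w(\bar t)}=w(0)(1-\nu(\vx(t))^2)$.
\end{proof}

\subsection{Reduction to queries}

A \emph{query} is a tuple $c=(A,\vb,\vn,G)$ with $\|\vn\|=1$, $X(\vn)\ne\boldsymbol0$, $\Gamma$ admissible, $G\in\SO$, and $\vn':=G^\top\vn\in\Gamma$. It is \emph{realized} if $Y(t)=G$ for some $t\ge0$. Write $W(c)=W(\vn,G)$. By Lemma~\ref{l:phase},
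\begin{equation}\label{eq:real}
Y(t)=G\iff \vx(t)=\vn'\ \text{ and }\ \psi(t)-\arg W(c)\in2\pi\Z .
\end{equation}

\begin{lem}[Reduction]\label{l:red}
From $\cI$ and $\cU$ one can compute in polynomial time a semialgebraic set $\cS$ of queries such that some non-steady state of $\cI$ reaches $\cU$ if and only if some query in $\cS$ is realized.
\end{lem}

\begin{proof}
Consider a non-steady $(J,\vh,R_1,\om_1)\in\cI$ and $(J,\vh,R_2,\om_2)\in\cU$ with $R_1\vm_1=R_2\vm_2$. Since $R\vm$ is conserved, the first state reaches the second exactly when its relative attitude reaches $R_1^\top R_2$. Let $(A,\vb,\vn)$ be the data of the first state. Let $\cS$ consist of all queries of the form $(OAO^\top,O\vb,O\vn,OR_1^\top R_2O^\top)$, over all such pairs and all $O\in\SO$. The rotation $O$ conjugates $Y(t)$, and some $O$ makes $\Gamma$ admissible. The condition $\vn'\in\Gamma$ is necessary for reaching. So $\cS$ has the required property, and Fact~\ref{f:cad} computes it.
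\end{proof}

The infinite horizon enters through the following observation.

\begin{lem}[Winding]\label{l:wind}
Let $t_0$, $T$, $\Phi$, $\Pi$ be continuous real functions on a cell, with $T>0$. Suppose that $\Pi$ is nonconstant, or that $\Pi/2\pi$ is an irrational constant and $\Phi$ is nonconstant. Then, at some point of the cell and for some $k\in\Z$,
\begin{equation}\label{eq:hit}
t_0+kT\ge0,\qquad \Phi+k\Pi\in2\pi\Z .
\end{equation}
\end{lem}

\begin{proof}
Take a path whose ends have different values of $\Pi$ in the first case, and of $\Phi$ in the second. The inequality holds along the path for all large $k$. In the first case, the values of $\Phi+k\Pi$ at the two ends differ by more than $2\pi$ for large $k$. In the second, the values of $\Phi$ fill an interval, and the numbers $k\Pi$ with $k$ large are dense modulo $2\pi$.
\end{proof}

\section{Exact Geometric Reachability}\label{sec:alg}

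We treat smooth momentum curves in the first two subsections and singular ones in the third. The last subsection assembles the algorithm.

\subsection{Algebraic points on elliptic trajectories}

Let $\Gamma$ be smooth and admissible. As $\dot w/w$ is elliptic, each $\varpi\in\Lambda$ has a constant \emph{multiplier} $\chi(\varpi)$ with $w(t+\varpi)=\chi(\varpi)w(t)$. We call $(A,\vb,\vn)$ \emph{$N$-resonant} if $\chi^N\equiv1$, and \emph{resonant} if this holds for some $N\ge1$.

Consider the following linear system for complex polynomials $f,f_1,f_2$ in $\vx$, of degrees at most $N$, $N+1$, $N+1$:
\begin{equation}\label{eq:lin}
(1-\nu^2)(X\cdot\nabla f-Nrf)=f_1\,(\vx\cdot\vx-1)+f_2\,(H-\kappa),\qquad f(\vn)=(1-\nu(\vn)^2)^N .
\end{equation}

\begin{lem}[Resonance]\label{l:res}
The data are $N$-resonant if and only if~\eqref{eq:lin} is solvable. Every solution satisfies $f(\vx(t))=w(t)^N$. In that case $Y$ is periodic, and its image is the connected component of $I$ in
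\begin{equation}\label{eq:alg}
\{G\in\SO:\ G^\top\vn\in\Gamma,\ \ W(\vn,G)^N=f(G^\top\vn)\}.
\end{equation}
\end{lem}

\begin{proof}
Given a solution, $f(\vx(t))$ and $w^N$ satisfy the same linear initial value problem. They are thus equal, and $\chi^N\equiv1$. Conversely, if $\chi^N\equiv1$, then $w^N$ is a rational function on $\Gamma$ whose polar divisor is $N$ times the section at infinity. A smooth complete intersection is projectively normal, so $w^N$ is the restriction of a polynomial $f$ of degree at most $N$. The left side of the first equation has degree at most $N+3$ and vanishes on $\Gamma$. Since $Q_1,Q_2$ generate the homogeneous ideal of $\Gamma$, we obtain $f_1,f_2$.

For real $t$, the point $\vx(t)$ runs periodically around an oval of $\Gamma$. After $N$ turns $w$ repeats, and so does $Y$. The image of $Y$ is thus a compact connected subset of~\eqref{eq:alg}. It is also open there. Indeed, a point $G$ of~\eqref{eq:alg} near $Y(t_1)$ has $G^\top\vn=\vx(t)$ with $t$ near $t_1$. Then $W(\vn,G)$ is an $N$th root of $w(t)^N$ close to $w(t)$, so $G=Y(t)$.
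\end{proof}

\begin{thm}[Arithmetic rigidity]\label{thm:rigid}
Let $(A,\vb,\vn)$ be algebraic, with $\Gamma$ smooth and admissible.
\begin{enumerate}
\item If $Y(t_*)$ is algebraic for some real $t_*\ne0$, then the data are resonant.
\item If the data are resonant, they are $N$-resonant for some $N$ bounded by a fixed polynomial in their size. Hence resonance is decidable in polynomial time.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\K$ be generated by $i$ and the data. Give $\Gamma$ the group law with origin $\vn$. This law is defined over $\K$, and $t\mapsto\vx(t)$ is a homomorphism.

(i) For this part, adjoin the entries of $Y(t_*)$ to $\K$. Then $w(t_*)\in\K$, and $\vx(jt_*)\in\Gamma(\K)$ for all $j\in\Z$. The multipliers cancel in $\varphi(t)=w(t+t_*)/w(t)$, so $\varphi\in\C(\Gamma)$. Its logarithmic derivative $r(\vx(t+t_*))-r(\vx(t))$ lies in $\K(\Gamma)$, and its value at $\vn$ is a nonzero element of $\K$. These two data determine $\varphi$. Hence $\varphi$ is fixed by all automorphisms of $\C$ over $\K$, that is, $\varphi\in\K(\Gamma)$. Since $w$ has no real zeros or poles,
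\[
w(jt_*)=w(0)\prod_{l=0}^{j-1}\varphi(lt_*)\in\K\qquad(j\ge1).
\]
The functions $x_1,x_2,x_3,(1-\nu^2)^{-1},w$ generate a $\K$-algebra stable under $d/dt$. They have finite order, since $w$ is an exponential times a quotient of products of Weierstrass sigma functions. By Fact~\ref{f:sl}, $w$ is algebraic over $\K(\Gamma)$. All its translates $\chi(\varpi)w$ satisfy the same polynomial equation. So the character $\chi$ has finite image.

(ii) The divisor of $w$ on $\Gamma$ is the residue divisor of $r\,dt$. It has degree zero and is defined over $\K$, so its sum $P$ lies in $\Gamma(\K)$. If some power of $w$ is elliptic, then $P$ is a torsion point by Abel's theorem. Let $N$ be its order. Some elliptic function has the same divisor as $w^N$, and the quotient has the form $ae^{\gamma t}$. Since $|\chi|\equiv1$, we get $\operatorname{Re}(\gamma\varpi)=0$ for all $\varpi\in\Lambda$. Hence $\gamma=0$, and the data are $N$-resonant.

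The curve $\Gamma$ has a $\K$-point, so it is isomorphic over $\K$ to its Jacobian. The Jacobian has a Weierstrass equation whose coefficients are fixed polynomials in those of $Q_1,Q_2$~\cite{an}. Clearing denominators shows that the norm of the minimal discriminant has polynomial bit length. A nontrivial conductor has norm at least two. So $d$ and $\sigma$ in Fact~\ref{f:tor} are polynomially bounded, and so is $N$. It remains to test~\eqref{eq:lin} for every $N$ up to this bound.
\end{proof}

\subsection{Families of elliptic trajectories}

The queries with smooth $\Gamma$ form a fixed semialgebraic manifold. Over it the real ovals of $\Gamma$ vary in a locally trivial way. Hence the subset $\cP$ where $\vn$ and $\vn'$ lie on the same oval is a union of connected components, and is again fixed and semialgebraic. Smooth queries outside $\cP$ are not realized.

For $c\in\cP$, let $T(c)$ be the least positive period of $\vx(t)$, and let $\Pi(c)=\psi(T(c))$. On a cell $C\subset\cP$, choose analytic functions $t_0$ and $\theta$ with $\vx(t_0)=\vn'$ and $\theta=\arg W$, and put $\Phi=\psi(t_0)-\theta$. By~\eqref{eq:real}, a query in $C$ is realized exactly when~\eqref{eq:hit} holds there for some $k$. The functions $\Pi$ and $\Phi$ are transcendental in general, but their constancy is an algebraic condition. We write $\mathsf TC$ for the tangent bundle of $C$.

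\begin{lem}[Constancy test]\label{l:const}
There are fixed semialgebraic sets $\cV_2\subset\cV_1\subset\mathsf T\cP$ with the following properties for every cell $C\subset\cP$.
\begin{enumerate}
\item $\Pi$ is constant on $C$ if and only if $\mathsf TC\subset\cV_1$. In that case, if one point of $C$ is $N$-resonant, all are.
\item $\Pi$ and $\Phi$ are both constant on $C$ if and only if $\mathsf TC\subset\cV_2$.
\end{enumerate}
\end{lem}

\begin{proof}
On the variety of all $(A,\vb,\kappa,\vx)$ with $\vx\cdot\vx=1$ and $H(\vx)=\kappa$, consider the rational one-form
\[
\xi=g\,\frac{X\cdot d\vx}{X\cdot X}.
\]
It restricts to $g\,dt$ on each $\Gamma$ and is regular at the real points of $\Gamma$. Let $v$ be tangent to $\cP$ at $c$, and let $(\delta A,\delta\vb,\delta\kappa)$ be the induced variation of the parameters. It lifts along $\Gamma$ to the tangent field
\[
V=\Big(\delta A,\ \delta\vb,\ \delta\kappa,\ \frac{\delta\kappa-\vx\cdot\delta A\,\vx-2\,\delta\vb\cdot\vx}{2\,X\cdot X}\;X\times\vx\Big).
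\]
Let $\xi_v$ be the restriction of $d\xi(V,\cdot)$ to $\Gamma$. Any other lift gives the same result, because a holomorphic two-form vanishes on a curve. The quotient $\xi_v/dt$ is a fixed rational function of $(c,v,\vx)$, regular at real points. The first variation formula gives
\begin{equation}\label{eq:var}
v\Big(\oint_\gamma\xi\Big)=\oint_\gamma\xi_v,\qquad d\Phi(v)=\int_{\vn}^{\vn'}\xi_v+\beta(v).
\end{equation}
Here $\gamma$ is any cycle in the affine complex curve that avoids the poles of $\xi$, transported to nearby curves. The second integral follows $\vx(t)$ from $0$ to $t_0$. The term $\beta$ is a fixed rational one-form on $\cP$: the pullback of $\xi$ at $\vn'$, minus its pullback at $\vn$, minus $d\theta$.

On every curve of the family, $i\xi=d\log w-\frac12d\log(1-\nu^2)$. So the integral of $\xi$ over a loop contractible in $\Gamma$ lies in $\pi\Z$, and cannot vary. By~\eqref{eq:var}, $\xi_v$ has no residues.

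Let $\cV_1$ be the set of $(c,v)$ for which $\xi_v=dF$ with $F$ rational on $\Gamma$. Let $\cV_2$ be its subset where $F(\vn')-F(\vn)+\beta(v)=0$. Such an $F$ has a bounded number of poles, counted with multiplicity. By projective normality it is a quotient of polynomials of bounded degree. Quantifying over their coefficients, and defining values by limits, shows that $\cV_1$ and $\cV_2$ are fixed semialgebraic sets.

If $\mathsf TC\subset\cV_1$, then all periods of $\xi$ are locally constant along $C$ by~\eqref{eq:var}. This includes $\Pi$. The multipliers $\exp\oint_\gamma\big(i\xi+\frac12d\log(1-\nu^2)\big)$ are then locally constant too, so $N$-resonance propagates over $C$.

If $\mathsf TC\not\subset\cV_1$, the semialgebraic set $\mathsf TC\setminus\cV_1$ has an algebraic point $(c,v)$. There $\xi_v$ is defined over a number field, has no residues, and is not exact. The real oval is not homologous to zero, since $dt$ has integral $T>0$ over it. Fact~\ref{f:sch}(ii) gives $d\Pi(v)\ne0$. This proves (i), and (ii) follows from the second identity in~\eqref{eq:var}.
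\end{proof}

\begin{prop}[Smooth queries]\label{p:smooth}
Given a cell $C\subset\cP$ on which $G\ne I$, one can decide in polynomial time whether $C$ contains a realized query.
\end{prop}

\begin{proof}
The set $\mathsf TC$ is definable by limits of secants, so Fact~\ref{f:cad} decides both inclusions in Lemma~\ref{l:const}. If $\Pi$ is nonconstant, the answer is yes by Lemma~\ref{l:wind}. Otherwise take an algebraic point $c_1\in C$ and test it for resonance.

\emph{Case 1: $c_1$ is not resonant.} Then $\Pi/2\pi$ is irrational. Otherwise $Y(kT)=I$ for some $k\ge1$, contrary to Theorem~\ref{thm:rigid}(i). If $\Phi$ is nonconstant, the answer is yes by Lemma~\ref{l:wind}. If $\Phi$ is constant, the answer is no. Indeed, a realized query would give $\Phi+k\Pi\in2\pi\Z$ on all of $C$. At $c_1$, the matrix $Y(t_0+kT)=G$ would then be algebraic and different from $I$, again contrary to Theorem~\ref{thm:rigid}(i).

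\emph{Case 2: $c_1$ is $N$-resonant, with $N$ polynomially bounded.} By Lemma~\ref{l:const}, the system~\eqref{eq:lin} is solvable at every $c\in C$. Write it as $L(c)y=d(c)$. Its entries are polynomials in the boundedly many coordinates of $c$, and one solution is
\[
y(c)=\lim_{\varepsilon\downarrow0}\,(L^*L+\varepsilon\,\mathrm{Id})^{-1}L^*d .
\]
Let $f_c$ be its component $f$. Determinants of polynomial matrices in boundedly many variables are computable in polynomial time. By Cramer's rule, $f_c(\vn')$ is therefore the limit of a rational function of $(c,\varepsilon)$ that we can compute. Fact~\ref{f:cad} now yields the set
\[
Z=\{c\in C: f_c(\vn')=W(c)^N\}=\{c\in C: N\Phi(c)\in2\pi\Z\}
\]
and its connected components. Every realized query of $C$ lies in $Z$. On a component of $Z$ both $\Phi$ and $\Pi$ are constant. Since $N\Pi\in2\pi\Z$, the inequality in~\eqref{eq:hit} is no restriction. So either all points of a component are realized or none is. We take an algebraic point of each component and test whether its $G$ lies in the component of $I$ of the set~\eqref{eq:alg}.
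\end{proof}

\subsection{Singular momentum curves}

\begin{lem}[Elementary form]\label{l:elem}
Let $\Gamma$ be singular and admissible, with $s(t)$ as in Lemma~\ref{l:curve}. Then $w(t)=e^{i\alpha t}F(s(t))$, where $\alpha\in\R$ and $F$ is rational of degree at most eight.
\end{lem}

\begin{proof}
The function $r$ is rational in $s$. The values omitted by $s(t)$, $t\in\C$, are $0$ and $\infty$, or only $\infty$ when $s=t$. They correspond to special points, so $g$ is finite there by admissibility. So is $r-ig$, which is half the time derivative of the logarithm of a rational function of $s$. At all other points, $r\,dt$ has at most simple poles, with integer residues $k_j$ at points $s_j$. By Lemma~\ref{l:phase}(iii), $F=\prod_j(s-s_j)^{k_j}$ has degree at most eight. The function $r-\frac{d}{dt}\log F$ has no pole on $\mathbb P^1$, so it is a constant $\gamma$. After scaling $F$, we have $w=e^{\gamma t}F(s)$. For real $t$, the modulus $|w|$ is bounded above and away from zero, while $\log|F(s(t))|=o(|t|)$ as $t\to-\infty$. Hence $\operatorname{Re}\gamma=0$.
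\end{proof}

\begin{lem}[Planar test]\label{l:planar}
Let $D$ be a semialgebraic set of pairs $(s,u)$. In each of the following cases, one can decide in polynomial time whether $\Phi$ takes a value in $2\pi\Z$ on $D$:
\begin{enumerate}
\item $D\subset\T^2$ and $\Phi=p\arg s-q\arg u$, with integers $p$ and $q>0$ given in binary;
\item $D\subset[1,\infty)\times\T$ and $\Phi=\rho\log s-\arg u$, with $\rho$ real algebraic;
\item $D\subset\R\times\T$ and $\Phi=s-\arg u$.
\end{enumerate}
\end{lem}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{prop}[Singular queries]\label{p:sing}
Under Assumption~\ref{as}, one can decide in polynomial time whether $\cS$ contains a realized query with singular $\Gamma$.
\end{prop}

\begin{proof}
A \emph{presentation} of such a query consists of one of the three types of $s(t)$, real numbers $\mu>0$ and $\alpha$, and rational functions $\tilde{\vx}$, $F$ of degree at most eight, such that
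\[
\vx(t)=\tilde{\vx}(s(t)),\qquad w(t)=e^{i\alpha t}F(s(t)).
\]
Presentations exist by Lemmas~\ref{l:curve} and~\ref{l:elem}. These identities are equivalent to the differential equations and initial conditions for $\vx$ and $w$. They are thus semialgebraic conditions on boundedly many coefficients. We can therefore compute the following sets. In each, the query $c\in\cS$ and its presentation of the indicated type range over all possibilities, $\tilde{\vx}(s)=\vn'$, and $u=W(c)/F(s)$:
\begin{align*}
\cD_1&=\{(\alpha/\mu,s,u):|s|=1\} &&\text{for type } e^{i\mu t},\\
\cD_2&=\{(\alpha/\mu,s,u):s\ge1\} &&\text{for type } e^{\mu t},\\
\cD_3&=\{(\alpha s,u):s\ge0\} &&\text{for type } t.
\end{align*}
Here $|u|=1$ by Lemma~\ref{l:phase}(i). By~\eqref{eq:real}, some singular query is realized exactly when one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $(\rho,e^{it},e^{i\rho t})\in\cD_1$ for some $\rho$ and some $t\ge0$;
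\item $(\rho,s,e^{i\rho\log s})\in\cD_2$ for some $\rho$ and $s$;
\item $(s,e^{is})\in\cD_3$ for some $s$.
\end{enumerate}
Condition (c) is decided by Lemma~\ref{l:planar}(iii).

For (b), expand $\tilde{\vx}(s)=\vx_*+\boldsymbol v s^k+\cdots$ at $s=0$, with $\boldsymbol v\ne\boldsymbol0$ and $1\le k\le8$. Then $\vx_*$ is an equilibrium and $DX(\vx_*)\boldsymbol v=k\mu\boldsymbol v$. So the query comes from a separatrix state of $\cI$. Letting $t\to-\infty$ in $\operatorname{Im}(\dot w/w)$ gives $\alpha=g(\vx_*)$, and this is $\pm\|\Om(\vx_*)\|$ because $\Om(\vx_*)$ is parallel to $\vx_*$. Hence $|\alpha/\mu|$ is $k$ times the saddle ratio. By Assumption~\ref{as}, $\rho$ takes finitely many values on $\cD_2$. Fact~\ref{f:cad} lists them, and we apply Lemma~\ref{l:planar}(ii) to each fibre.

For (a), use Lemma~\ref{l:wind} on cells of $\cD_1$, with continuous arguments and
\[
t_0=\arg s,\qquad T=2\pi,\qquad \Phi=\rho\arg s-\arg u,\qquad \Pi=2\pi\rho .
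\]
If $\rho$ takes infinitely many values, it is nonconstant on some cell, and (a) holds. Otherwise list the values and consider the fibre $D$ over each. If $\rho=p/q$ in lowest terms, the condition reads $p\arg s-q\arg u\in2\pi\Z$, and Lemma~\ref{l:planar}(i) applies.

If $\rho$ is irrational, the fibre satisfies (a) exactly when $D$ is infinite or contains $(1,1)$. Indeed, a finite $D$ consists of algebraic points, and Fact~\ref{f:sch}(i) forces $t=0$. An infinite $D$ contains a semialgebraic arc. If $\Phi$ were constant on it, the quotient of two distinct algebraic points of the arc would be $(e^{it},e^{i\rho t})$ with $t\neq0$, contrary to Fact~\ref{f:sch}(i). So Lemma~\ref{l:wind} applies.
\end{proof}

\subsection{The decision algorithm}

\begin{algorithm}[ht]
\caption{ExactSafe}\label{alg}
\textbf{Input:} semialgebraic sets $\cI$, $\cU$ satisfying Assumption~\ref{as}.\\
\textbf{Output:} \textsc{safe} if~\eqref{eq:safe} holds, and \textsc{unsafe} otherwise.
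\begin{algorithmic}[1]
\State \textbf{if} $\cI\cap\cU\neq\emptyset$, or a steady state of $\cI$ reaches $\cU$, \textbf{return} \textsc{unsafe}
\State compute the query set $\cS$ \Comment{Lemma~\ref{l:red}}
\For{each cell $C$ of a partition of $\cS\cap\cP$}
\State \textbf{if} $C$ contains a realized query, \textbf{return} \textsc{unsafe} \Comment{Proposition~\ref{p:smooth}}
\EndFor
\State \textbf{if} a singular query of $\cS$ is realized, \textbf{return} \textsc{unsafe} \Comment{Proposition~\ref{p:sing}}
\State \Return \textsc{safe}
\end{algorithmic}
\end{algorithm}

\begin{thm}[Exact safety verification]\label{thm:main}
For the system~\eqref{eq:sys} and semialgebraic sets $\cI$, $\cU$ satisfying Assumption~\ref{as}, Algorithm~\ref{alg} decides~\eqref{eq:safe} in time polynomial in the sizes of $\cI$ and $\cU$. The assumption holds in each of the following cases.
\begin{enumerate}
\item \emph{Free rigid body of known inertia:} $\vh=\boldsymbol0$ and $J$ is constant on $\cI$.
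\item \emph{Known gyrostat with known momentum magnitude:} $J$, $\vh$ and $\|J\om+\vh\|$ are constant on $\cI$.
\item \emph{Uncertain gyrostat off its separatrices:} $\cI$ contains no separatrix state.
\end{enumerate}
In (i) and (ii), the constants are part of the input and $\cI$ is otherwise arbitrary.
\end{thm}

\begin{proof}
The forward trajectory of a steady state is a point if $\om=\boldsymbol0$, and is $\{(RG,\om):G\in\SO,\ G\om=\om\}$ otherwise. So line~1 is an instance of Fact~\ref{f:cad}. After it, $\cI\cap\cU=\emptyset$, and therefore $G\ne I$ on $\cS$. There are polynomially many cells, each of polynomial size. Correctness and the running time now follow from Lemma~\ref{l:red} and Propositions~\ref{p:smooth} and~\ref{p:sing}.

Case (iii) is immediate. In cases (i) and (ii), all non-steady states of $\cI$ have the same normalized parameters $(A,\vb)$, and rescaling time does not change saddle ratios. An equilibrium of $X$ with a positive eigenvalue is a hyperbolic saddle on the unit sphere, hence an isolated zero. A polynomial vector field on the sphere has finitely many isolated zeros.
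\end{proof}

\begin{rem}[The remaining case]
Assumption~\ref{as} is used only for condition (b) in Proposition~\ref{p:sing}, and the algorithm can detect whether $\rho$ takes infinitely many values there. In that case one must decide whether $u=s^{i\rho}$ has a solution on a semialgebraic set with varying $\rho$. A tangential solution is not known to be algebraic, so Fact~\ref{f:baker} does not apply. We do not settle this case.
\end{rem}

\section{Limits of Exact Verification}\label{sec:lim}

Both results of this section use the free body with $J=\operatorname{diag}(1,1,\frac12)$. For it, $\om=\vm+m_3\ve_3$ and $m_3$ is constant. If $R(0)=I$, then $\dot R=\hat{\vm}(0)R+m_3R\hat{\ve}_3$, so
\begin{equation}\label{eq:top}
R(t)=e^{t\hat{\vm}(0)}\,e^{tm_3\hat{\ve}_3}.
\end{equation}

\subsection{One prescribed time}

The method of~\cite{xu} encloses the sets $\mathcal R(\cI,t)$ at prescribed times. Unless $\mathrm P=\mathrm{NP}$, testing one such set exactly is harder than testing their union over all $t\ge0$.

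\begin{thm}[A single time is hard]\label{thm:np}
For the free body with $J=\operatorname{diag}(1,1,\frac12)$, it is NP-hard to decide whether $\mathcal R(\cI,1)\cap\cU\ne\emptyset$, even for compact $\cI$.
\end{thm}

\begin{proof}
Given positive integers $a,b,c$ in binary, it is NP-complete to decide whether $ax^2+by=c$ has a solution in natural numbers~\cite{ma}. Put $\delta=1/(10(a+b)c)$, and compute a rational $\eta$ with $|\eta-2\pi|\le\delta/(3c)$. Let $\cI$ consist of the states with $R=I$ and
\[
\vm=\eta\big(\sqrt{(y+2c)^2-x^2},\,0,\,x\big),\qquad x,y\in\R_{\ge0},\quad ax^2+by=c .
\]
Then $x,y\le c$. Let $\cU=\{\operatorname{tr}R\ge3-4\delta^2\}$, which is $\{\|R-I\|\le2\delta\}$ in operator norm. At $t=1$, the two rotations in~\eqref{eq:top} have angles $\eta(y+2c)$ and $\eta x$. If $x,y$ are integers, both angles are within $\delta$ of $2\pi\Z$, so $\cU$ is reached.

Conversely, suppose that $\|R(1)-I\|\le2\delta$. The second rotation fixes $\ve_3$, and $0\le m_3\le\|\vm\|/2$. Applying $R(1)$ to $\ve_3$ shows that the first rotation is within $4\delta/\sqrt3\le3\delta$ of $I$. The second is then within $5\delta$ of $I$. Both angles are therefore within $8\delta$ of $2\pi\Z$, and $x,y$ are within $2\delta$ of natural numbers $\bar x,\bar y$. Finally,
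$|a\bar x^2+b\bar y-c|\le6ac\delta+2b\delta<1$, so $(\bar x,\bar y)$ is a solution.
\end{proof}

\subsection{Several bodies}

\begin{thm}[Six bodies]\label{thm:six}
There are six free rigid bodies with fixed rational inertia matrices, and a fixed semialgebraic set $\cU\subset(\SO\times\R^3)^6$, such that no algorithm decides~\eqref{eq:safe} for all semialgebraic $\cI\subset(\SO\times\R^3)^6$.
\end{thm}

\begin{proof}
The first body serves as a clock. It has $J=\operatorname{diag}(\frac45,1,\frac43)$, $R(0)=I$ and $\vm(0)=(1,0,1)/\sqrt2$. Then $m_1=m_3=\operatorname{sech}(t/4)/\sqrt2$ and $m_2=\tanh(t/4)$. The proofs of Lemma~\ref{l:phase}(i) and (ii) work for any unit vector $\ve$ as long as $\vx\neq\pm\ve$. With $\ve=\ve_2$ they give $g=1$ and $w(t)=e^{it}\operatorname{sech}(t/4)$. Since
\[
\operatorname{sech}\pi<\tfrac14<\operatorname{sech}(\pi/2)<\tfrac12,
\]
the semialgebraic condition $w\in[\frac14,\frac12]$ holds for $t\ge0$ exactly at $t=2\pi$.

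The other five bodies follow~\eqref{eq:top}. For real $y_1,\dots,y_{10}\ge0$, start the $j$th at $R=I$ with $m_3=y_{2j-1}$ and $\|\vm\|=y_{2j-1}+y_{2j}+1$. Its two rotation axes are not parallel. Hence $R(2\pi)=I$ exactly when $y_{2j-1}$ and $y_{2j}$ are integers. Let $\cU$ require the clock condition and $R=I$ for these five bodies. Given an integer polynomial $p$, let $\cI$ consist of the above initial states with $p(y_1,\dots,y_9)=0$. The system is unsafe exactly when $p$ has a zero in natural numbers. This is undecidable by Matiyasevich's nine unknowns theorem~\cite{jones}.
\end{proof}

\section{A Worked Example}\label{sec:ex}

Take the free body with $J=\operatorname{diag}(3,4,6)$, $R(0)=I$ and $\om(0)=(2,3,2)$. Then $\vn=(1,2,2)/3$. Let the unsafe set consist of the states whose attitude is the half-turn $R_*=2\vn\vn^\top-I$. The state $(R_*,\om(0))$ has the same energy and spatial momentum as the initial state, so the conservation laws do not exclude it.

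After a further rescaling of time, $A=\operatorname{diag}(4,3,2)$ and $\kappa=8/3$. The curve $\Gamma$ is smooth and admissible. With $p=\nu^2$ and $q=\dot p$, equations~\eqref{eq:norm} and~\eqref{eq:r} give
\[
q^2=-8p\big(p-\tfrac13\big)\big(p-\tfrac23\big),\qquad \frac{\dot w}{w}=2i+\frac{q-4i/3}{2(p-1)} .
\]
On this elliptic curve, which is isogenous to $\Gamma$, the function $w$ has one simple pole, at infinity, and one simple zero, at $(1,-4i/3)$. Resonance would make the latter a torsion point. The substitution $u=18p-6$, $v=27iq$ turns the curve into $v^2=u^3-36u$ and the point into $(12,36)$. The double of this point has $u=25/4$, so its order is infinite by the Nagell--Lutz theorem.

By Theorem~\ref{thm:rigid}, the body never again takes an attitude with algebraic entries. In particular it never reaches $R_*$, and the instance is safe. On the other hand, $\Pi/2\pi$ is irrational, so the attitudes $Y(kT)$, $k\ge0$, are dense among the rotations about $\vn$. Thus no closed set containing the whole trajectory can certify this safety, and enlarging $R_*$ to any arc of rotations about $\vn$ makes the instance unsafe.

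\section{Conclusion and Future Work}

We have shown that infinite-horizon semialgebraic safety of a free rigid body of known inertia is decidable in polynomial time. The same holds for uncertain gyrostats with finitely many saddle ratios. Reachability at one prescribed time is NP-hard, and the infinite-horizon problem for six bodies is undecidable. It remains open to treat a continuum of saddle ratios, exact safety on a finite interval, and systems of two to five bodies. For dissipative or attitude-dependent feedback the momentum curve is lost, and enclosures such as those of~\cite{xu} remain the available tool.

\appendix
\section{Proof of the Planar Test}\label{app}

\begin{proof}[Proof of Lemma~\ref{l:planar}]
In case (ii) with $\rho=0$, the condition is $u=1$, which is semialgebraic. In all other cases, partition $D$ into cells on which each circle coordinate stays in the closed upper or the closed lower half of $\T$. Take its argument in $[0,\pi]$ or $[-\pi,0]$ accordingly. Fix such a cell $C$. If $C$ is unbounded, then $\Phi(C)$ is an unbounded interval, and it meets $2\pi\Z$.

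Suppose that $C$ is bounded. Then $\Phi$ extends smoothly, without critical points, to a neighbourhood of $\overline C$ in the surface $\T^2$, $(0,\infty)\times\T$ or $\R\times\T$. Let $B$ be $\overline C$ minus the interior of $C$ in that surface. It has dimension at most one. The form $d\Phi$ is rational, with algebraic coefficients of polynomial size. By Fact~\ref{f:cad}, we can cut $B$ into points and open arcs, each contained in $C$ or disjoint from it, such that on each arc $d\Phi$ vanishes identically or nowhere. Let $Z$ consist of these points and one algebraic point of each arc.

The extreme values of $\Phi$ on $\overline C$ are attained only on $B$, and never on an arc where $d\Phi\neq0$. They are therefore attained on $Z$. If one of them is attained on $C$, it is attained on $Z\cap C$. Since $C$ is connected,
\[
\Phi(C)=\big(\min\Phi(Z),\ \max\Phi(Z)\big)\ \cup\ \Phi(Z\cap C).
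\]
It thus suffices to locate each $\Phi(z)$, $z\in Z$, exactly among the multiples of $2\pi$. Numerical evaluation finds an integer $k$, of polynomial bit length, with $|\Phi(z)-2\pi k|<2\pi$. Since $i\pi=\log(-1)$, the number $\Phi(z)-2\pi k$ has the form of Fact~\ref{f:baker}. Its sign, including the value zero, is therefore computable in polynomial time.
\end{proof}

\end{document}
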